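\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\cR{\mathcal{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\lfdr{\textnormal{lfdr}}
\newcommand\maxlfdr{\textnormal{max-lfdr}}
\newcommand\Regret{\textnormal{Regret}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{The price of the edge: Optimal regret under finite-sample\\ control of the local false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

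\begin{document}
\maketitle

\begin{abstract}
The support line (SL) procedure controls the expected maximum local false discovery rate (max-lfdr) in finite samples, and its empirical Bayes regret over $m$ hypotheses is of order $m^{-2/3}$. Plug-in methods lack this guarantee but have much smaller regret in smooth models. We ask how much of the SL regret is forced by the guarantee. We show that every procedure controlling the max-lfdr asymptotically incurs at least a universal fraction of the SL regret, at every regular model, and that a single procedure can come arbitrarily close to this fraction at all smooth models. The fraction is determined by a Gaussian variational problem and lies strictly between $1/4$ and $1/2$; a simple pruning rule attains $1/2$. We also find the sharp exponent at which the regret falls when the level is relaxed. Finally, we characterize the procedures that control the max-lfdr with equality, prove an information inequality for them, and show that SL is not asymptotically optimal even in this class.
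\end{abstract}

\section{Introduction}

An analyst who must pay to follow up each discovery should pursue a lead only if it is likely enough to be real. If one false lead cancels the benefit of $\omega$ real ones, she breaks even when the posterior probability of the null is $\alpha=1/(1+\omega)$. This probability has to be learned from the data, so she may want insurance: a guarantee that her weakest discovery is not, on average, a losing bet. In this paper we ask what that insurance costs.

We work in the two-groups model. The pairs $(H_i,p_i)$, $i=1,\ldots,m$, are independent, and hypothesis $i$ is null ($H_i=0$) with probability $\pi_0$. Null $p$-values are uniform and the others have a non-increasing density $f_1$. Write $f=\pi_0+(1-\pi_0)f_1$ for the marginal density, $F$ for its cdf, and $F_m$ for the empirical cdf. The \emph{local false discovery rate} \citep{efron} is $\lfdr(t)=\pi_0/f(t)$. For a possibly randomized procedure $\cR$, let $\tau$ be the largest rejected $p$-value, with $\tau=0$ if there is none, and set $\lfdr(0)=0$. \citet{sxf} introduced the criterion
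\[
\maxlfdr(\cR)=\E\,\lfdr(\tau),
\]
together with the \emph{support line} (SL) procedure, which rejects the $p$-values up to
\[
\tau_\ell=p_{(R_\ell)},\qquad R_\ell=\argmin_{k=0,\ldots,m}\; p_{(k)}-\frac{\ell k}{m},\qquad p_{(0)}=0.
\]
They proved that its max-lfdr equals $\pi_0\ell$ for every $m$, every $f_1$ and every $\ell\le1$. They also proved that, at $\ell=\alpha/\pi_0$, its regret relative to the Bayes oracle is of order $m^{-2/3}$, with a constant given by Chernoff's distribution.

It is natural to wonder whether the first result forces the second. Estimation alone does not: if $f$ is twice continuously differentiable, a plug-in threshold has regret of order $m^{-4/5}$ up to logarithms. One might hope for a method that keeps the guarantee for all monotone alternatives and enjoys the faster rate whenever the density happens to be smooth. At the other extreme, one might guess that Chernoff's distribution is an efficiency bound for all methods with the guarantee. We show that both guesses are wrong.

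To our knowledge, no lower bound is known for the regret of procedures that control the max-lfdr. \citet{xsf} extended the guarantee to fixed hypotheses, where it is called boundary FDR control, and randomized cutoffs appear in its extensions to knockoffs and symmetric nulls \citep{soloff,xw}. Existing improvements of SL adapt to the null proportion \citep{mx,mix} and do not address the constant that remains when $\pi_0$ is known. In estimation, the monotone least squares estimator is rate-optimal in a local minimax sense \citep{cator}, yet can be beaten at a fixed smooth function \citep{bds}. Our lower bounds hold at each fixed density. In this respect they resemble the bounds of \citet{clx} for honest confidence intervals, and they build on the constrained risk idea of \citet{bl}.

\subsection{Valid procedures and their regret}

Throughout, fix $0<\alpha<\pi_0<1$, put $\ell=\alpha/\pi_0$, and let $\cF$ be the class of non-increasing densities $f\ge\pi_0$ on $[0,1]$. A procedure is \emph{valid} if its max-lfdr is at most $\alpha$ for all $m$ and all $f\in\cF$, and \emph{exact} if equality always holds. Procedures may use $\pi_0$, so our lower bounds also cover those that estimate it.

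With $R$ rejections, of which $V$ are false, the weighted classification loss is $(V/\alpha-R)/m$. The oracle $\cR^*=\{i:\lfdr(p_i)\le\alpha\}$ minimizes its expectation \citep{sc}, and the excess risk of $\cR$ is
\begin{equation}\label{eq-regret}
\Regret_m(\cR)=\frac1m\,\E\sum_{i\in\cR\triangle\cR^*}\left|1-\frac{\lfdr(p_i)}{\alpha}\right|.
\end{equation}
Call $f\in\cF$ \emph{regular} if $f(\tau^*)=1/\ell$ for some $\tau^*\in(0,1)$, $f$ is continuously differentiable near $\tau^*$, and $\beta\coloneqq-f'(\tau^*)>0$. Call it \emph{smooth} if it is also twice continuously differentiable near $\tau^*$. The natural scales at a regular $f$ are
\begin{equation}\label{eq-scales}
s_m=\left(\frac{4}{m\ell\beta^2}\right)^{1/3},\quad n_m=\frac{ms_m}{\ell},\quad \eps_m=\frac{\ell\beta s_m}{2}=n_m^{-1/2},\quad r_m=\frac{\beta s_m^2}{2}=\frac{\sqrt{n_m}}{m}.
\end{equation}
They measure fluctuations of the threshold, the number of rejections, the relative lfdr and the regret, respectively.

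A fixed threshold $t$ has regret $\rho(t)=F(\tau^*)-F(t)-(\tau^*-t)/\ell$. By Taylor's theorem, locally uniformly in $t$,
\begin{equation}\label{eq-local}
\frac{\rho(\tau^*+s_mt)}{r_m}\to t^2,\qquad \frac{1-\lfdr(\tau^*+s_mt)/\alpha}{\eps_m}\to g_0(t)\coloneqq-2t.
\end{equation}
Monotonicity then gives, uniformly on $[0,1]$,
\begin{equation}\label{eq-global}
\rho(t)\asymp(t-\tau^*)^2\asymp(F(t)-F(\tau^*))^2\asymp(\lfdr(t)-\alpha)^2.
\end{equation}
The implied constants, and the positive constants $c,C$ below, do not depend on $m$.

Let $W$ be a two-sided standard Brownian motion, $Z=\argmax_t W(t)-t^2$, and $\nu=\Var(Z)=0.26355\ldots$ \citep{gw}. In this notation, the regret theorem of \citet{sxf} says that SL satisfies $\Regret_m/r_m\to\nu$.

\subsection{Outline and contributions}

In Section~\ref{sec-valid} we identify the best constant $\kappa$ that can replace $\nu$ for a valid procedure, and we show that $\nu/4<\kappa<\nu/2$. We then determine how far the level must be relaxed to obtain a faster rate. In Section~\ref{sec-exact} we characterize the exact procedures. An exact thresholding procedure must incur more than $5/8$ of the SL regret, and we construct one that incurs strictly less than SL at every regular density. Section~\ref{sec-discussion} lists what remains open. The longer proofs are in the Appendix.

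\section{Optimal regret under max-lfdr control}\label{sec-valid}

\subsection{Main result}

Near $\tau^*$ our problem resembles the following one. We observe $dY(t)=g(t)\,dt+dW(t)$, where the non-increasing function $g$ is the marginal value of a rejection at $t$. We must choose a threshold $T$ with $\E_g\, g(T)\ge0$ for every $g$, and we pay $\E T^2$ when $g=g_0$. Replacing $T$ by $T\wedge0$ helps on both counts.

Formally, let $\cG$ be the class of non-increasing functions on $\R$ that equal $g_0$ outside a compact set, and let $L_g=\exp\{\int(g-g_0)\,dW-\frac12\int(g-g_0)^2\}$. Call a square-integrable random variable $T\le0$, defined jointly with $W$, \emph{feasible} if
\begin{equation}\label{eq-feasible}
\E[L_g\,g(T)]\ge0\quad\text{for all }g\in\cG.
\end{equation}
Define the universal constant $\kappa\coloneqq\inf\{\E T^2: T\text{ is feasible}\}$.

\begin{theorem}\label{thm-main}
\begin{enumerate}[(a)]
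\item For every valid procedure and every regular $f$,
\[
\liminf_{m\to\infty}\Regret_m/r_m\ge\kappa.
\]
\item For every $\eta>0$ there is a valid procedure such that, for every smooth $f$,
\[
\limsup_{m\to\infty}\Regret_m/r_m\le\kappa+\eta.
\]
\item The constant satisfies $\nu/4<0.07<\kappa<\nu/2$.
\end{enumerate}
\end{theorem}

Part (a) applies even to a procedure designed with the true $f$ in mind, and even if $f$ is analytic. We prove it now, using a lemma that compares the regret of a data-dependent threshold with $\rho$.

\begin{lemma}\label{lem-regret}
Let $f$ be regular and $\eta\in(0,1)$. There is a constant $C$ such that every procedure has $\Regret_m\ge(1-\eta)\E\rho(\tau\wedge\tau^*)-C/m$. If the procedure rejects $\{i:p_i\le\hat t\}$ for a random $\hat t\in[0,1]$, then
\[
|\Regret_m-\E\rho(\hat t)|\le\eta\,\E\rho(\hat t)+C/m.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
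Pass to a subsequence along which $\Regret_m/r_m$ converges to its lower limit, which we may assume finite. Let $T_m=(\tau\wedge\tau^*-\tau^*)/s_m$. By Lemma~\ref{lem-regret} and \eqref{eq-global}, $\E T_m^2$ is bounded. The local empirical process
\[
W_m(t)=m\eps_m\{(F_m-F)(\tau^*+s_mt)-(F_m-F)(\tau^*)\}
\]
converges weakly to $W$ on compact sets. Along a further subsequence, $(T_m,W_m)$ therefore converges weakly to some $(T,W)$. By Lemma~\ref{lem-regret}, \eqref{eq-local} and Fatou's lemma, $\E T^2\le\lim\Regret_m/r_m$. It remains to show that $T$ is feasible.

Suppose first that $h=g-g_0$ is Lipschitz, with $h'\le2(1-\eta)$ almost everywhere for some $\eta>0$. Set
\[
f_m(t)=\pi_0+(1+d_m)(f(t)-\pi_0)+\frac{\eps_m}{\ell}\,h\!\left(\frac{t-\tau^*}{s_m}\right),
\]
where $d_m=O(\eps_ms_m)$ makes the integral one. The last term is supported near $\tau^*$ and has slope at most $(1-\eta)\beta$, so $f_m\in\cF$ for large $m$. The function $f_m/f-1$ tends to zero uniformly, and $m\int(f_m/f-1)^2f\to\int h^2$. Hence the likelihood ratio $L_m=\prod_i f_m(p_i)/f(p_i)$ has bounded moments of every order, and
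\[
\log L_m=\int h\,dW_m-\tfrac12\int h^2+o_P(1).
\]
Let $G_m(t)=\{1-\lfdr_m(\tau^*+s_mt)/\alpha\}/\eps_m$, where $\lfdr_m$ is computed under $f_m$. Then $G_m\to g$ locally uniformly, and $|G_m(t)|\le C(1+|t|)$. Validity at $f_m$ and monotonicity of $\lfdr_m$ give $\E[L_mG_m(T_m)]\ge0$. The integrand is bounded in $L^{3/2}$, so we may pass to the limit and obtain \eqref{eq-feasible}.

For general $g\in\cG$, apply this to $h_\eta(t)=(1-\eta)\eta^{-1}\int_t^{t+\eta}h$. As $\eta\downarrow0$, these functions converge boundedly to $h(t+)\le h(t)$, and $L_{g_0+h_\eta}\to L_g$ in $L^2$. Thus \eqref{eq-feasible} holds for $g$.
\end{proof}

Part (b) is harder, because a feasible $T$ is protected only against compactly supported changes in $g_0$, whereas a valid procedure must work on all of $\cF$. The proof in the Appendix blends the data with artificial noise so that $T$ needs only a bounded window. It then checks the fit in that window and falls back on SL if the check fails.

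\subsection{Pruning the support line}

A much simpler method comes within a factor of two of the optimum. We use the following pilot estimates, which are read off a histogram.

\begin{lemma}\label{lem-pilot}
For $m\ge8$, one can compute from $\lfloor m/\log m\rfloor$ of the $p$-values estimates $\tilde\tau\in[1/\log m,1-1/\log m]$ and $\tilde\beta\in[1/\log m,\log m]$ with the following properties. If $f$ is regular, then with probability $1-O(1/m)$ we have $|\tilde\beta-\beta|\le\eta_m$, for a deterministic sequence $\eta_m\to0$. If $f$ is smooth, then with probability $1-O(1/m)$ we also have $|\tilde\tau-\tau^*|\le Cm^{-2/5}\log m$.
\end{lemma}

By Lemma~\ref{lem-regret}, thresholding at $\tilde\tau$ has regret $O(m^{-4/5}\log^2m)$ at smooth densities, so it cannot be valid. We can instead reject only when SL and the plug-in rule both do.

\begin{proposition}\label{prop-prune}
The procedure with threshold $\tau_\ell\wedge\tilde\tau$ is valid, and $\Regret_m/r_m\to\nu/2$ at every smooth $f$.
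\end{proposition}

\begin{proof}
Removing rejections cannot increase the max-lfdr. We have $(\tilde\tau-\tau^*)/s_m\to0$ in $L^2$, while $(\tau_\ell-\tau^*)/s_m$ converges to $Z$ in distribution and in second moment (\citealp{sxf}; see also Lemma~\ref{lem-limit}). By Lemma~\ref{lem-regret}, the limit is $\E(Z\wedge0)^2=\nu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(c)]
Part (a) and Proposition~\ref{prop-prune} give $\kappa\le\nu/2$. We show that this inequality is strict at the end of Section~\ref{sec-lag}. For the lower bound, use the single constraint $g=g_0-h\in\cG$, where
\[
h(t)=\begin{cases}\{0.9-(|t|-0.4)^2/0.4\}_+,&t\le-0.4,\\ 0.9,&-0.4\le t\le0,\\ (0.9-2t)_+,&t\ge0.\end{cases}
\]
This function vanishes for $t\le-1$, and $\sigma^2\coloneqq\int h^2=0.7047$. For $x,y\ge0$ we claim that
\[
(y-x)^2+xh(-y)\ge\min\{0.9x,\,(1-x)_+^2\}.
\]
This is clear if $y\le0.4$ or $y\ge1$. For intermediate $y$, the left side is at least $0.9x$ when $x\le0.4$, and it is concave in $y$ when $x>0.4$. This proves the claim.

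Put $X=0.15L_g$. Every feasible $T$ satisfies
\[
\E T^2\ge\E[T^2-Xg(T)]\ge0.9\,\E[X;X\le0.4]+\E[(1-X)^2;0.4<X\le1]-\E X^2.
\]
Since $X$ is lognormal,
\[
\E[X^j;X\le x]=0.15^je^{j(j-1)\sigma^2/2}\,\Phi\!\left(\frac{\log(x/0.15)}{\sigma}+\frac\sigma2-j\sigma\right).
\]
The three terms are $0.1044$, $0.0114$ and $0.0455$, each to within $10^{-4}$, and together they give $0.0702$ to the same accuracy.
\end{proof}

\subsection{Relaxing the level}

An analyst who wants a faster rate must allow the max-lfdr to exceed $\alpha$ somewhere in $\cF$. The next result gives the required excess, including its constant.

\begin{theorem}\label{thm-relax}
Let $f$ be regular, let $\gamma\in(0,1/3)$, and put
\[
\delta_m=\left(\frac{3\gamma\ell^2\beta\log m}{m}\right)^{1/3}.
\]
Among procedures with $\maxlfdr\le\alpha(1+\delta_m)$ throughout $\cF$, the infimum of the regret at $f$ is $m^{-2/3-\gamma+o(1)}$.
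\end{theorem}

The proof is in the Appendix. For example, the plug-in exponent $4/5$ corresponds to $\gamma=2/15$, and so to a relative excess of $(0.4\,\ell^2\beta\log m/m)^{1/3}$.

\section{Exact max-lfdr control}\label{sec-exact}

Pruning gains its advantage by being slightly conservative. We now ask what is possible if, as for SL, the realized value $\lfdr(\tau)$ must have mean exactly $\alpha$.

\subsection{An information inequality}

Randomly relabeling the hypotheses changes neither the max-lfdr nor the regret, so we may assume that our procedure is permutation equivariant. For $y\in[0,1]^{m-1}$, let $A(y)$ be the probability that a uniform $p$-value is the last rejection when the other $p$-values equal $y$. Let $p^-$ denote the sample with the last rejection removed. Since $\lfdr\cdot f=\pi_0$, every bounded symmetric $\Psi$ satisfies
\begin{equation}\label{eq-palm}
\E[\lfdr(\tau)\Psi(p^-);\,\tau>0]=m\pi_0\int A(y)\Psi(y)\prod_{j<m}f(y_j)\,dy.
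\end{equation}
The key lemma of \citet{sxf} is that $A\equiv\ell/m$ for SL. This property turns out to be necessary, even for exactness in a very small model.

\begin{theorem}\label{thm-exact}
Fix $m$ and a nonempty open interval $I\subset(0,\infty)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\maxlfdr=\alpha$ for all $f\in\cF$;
\item $\maxlfdr=\alpha$ whenever $f_1$ is a finite mixture of $p$-value densities of one-sided $Z$-tests with means in $I$;
\item $A(y)=\ell/m$ for almost every $y$.
\end{enumerate}
Suppose they hold, and let $Q$ be the law of $\tau$ given that the last rejection is a false discovery. Then, for every $f\in\cF$,
\begin{equation}\label{eq-info}
\Var(\lfdr(\tau))\ge\frac{\alpha^2}{m}\,\chi^2(Q\,\|\,F).
\end{equation}
\end{theorem}

\begin{proof}
Taking $\Psi=1$ in \eqref{eq-palm} shows that (iii) implies (i), which implies (ii). For the converse we use the polarization argument for completeness of order statistics \citep{halmos}. Under (ii), the symmetric multilinear form
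\[
(f^1,\ldots,f^{m-1})\mapsto\int\{A(y)-\ell/m\}\prod_jf^j(y_j)\,dy
\]
vanishes on the diagonal of a convex set of densities, and therefore on its linear span. This span is dense in $L^1$. Indeed, a bounded function $b$ orthogonal to it has the same expectation under every mean in $I$. By completeness of the Gaussian family $b$ is constant, and so it is zero. This gives (iii).

Now let $X=\lfdr(\tau)/\alpha$, and let $h$ be bounded with $\int hf=0$. By (iii) and \eqref{eq-palm}, the $p$-values other than $\tau$ contribute nothing to $\E[X\sum_ih(p_i)]$. Thus
\begin{equation}\label{eq-stein}
\E\Big[(X-1)\sum_{i=1}^mh(p_i)\Big]=\E[Xh(\tau)]=\int h\,dQ.
\end{equation}
By Cauchy--Schwarz, $(\int h\,dQ)^2\le m\Var(X)\int h^2f$. Optimizing over $h$ gives \eqref{eq-info}.
\end{proof}

Inequality \eqref{eq-info} explains the cube root. If $\tau$ has spread $s$, then its left side is of order $s^2$, while its right side is at least of order $1/(ms)$. Keeping track of constants gives the following bound.

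\begin{corollary}\label{cor-exact}
For every exact procedure and every regular $f$,
\[
\liminf_{m\to\infty}\frac{\Var(\lfdr(\tau))}{(2\alpha\eps_m)^2}\ge\left(\frac9{2000}\right)^{1/3}>\frac58\,\nu.
\]
If the procedure rejects all $p$-values below $\tau$, the same bound holds for $\liminf\Regret_m/r_m$. For SL, both limits equal $\nu$.
\end{corollary}

\begin{proof}
Take a subsequence attaining the lower limit in question, assumed finite. By \eqref{eq-global} and Lemma~\ref{lem-regret}, $T_m=(\tau-\tau^*)/s_m$ is bounded in $L^2$. As in the proof of Theorem~\ref{thm-main}(a), we may assume $(T_m,W_m)\to(T,W)$ weakly, and $v=\E T^2$ is at most the lower limit.

Let $h(t)=(a^2-t^2)_+$, and apply \eqref{eq-stein} to the centered version of $h((\cdot-\tau^*)/s_m)$. Its left side is $\E[\eps_m^{-1}(X-1)\int h\,dW_m]$, and the two factors are bounded in $L^2$ and $L^4$. In the limit, $2\E[T\int h\,dW]=\E h(T)$. Hence
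\[
a^2-v\le\E h(T)\le2\sqrt{16a^5v/15}\qquad\text{for all }a>0.
\]
This forces $v>0$, and $a^2=5v$ gives $v^3\ge9/2000$. The limits for SL are due to \citet{sxf}.
\end{proof}

\subsection{The lagged support line}\label{sec-lag}

Corollary~\ref{cor-exact} leaves open the possibility that SL is the best exact procedure. To rule this out, fix a weight $\theta\in[0,1]$ and an integer lag $w\ge1$, put $p_{(j)}=0$ for $j\le0$, and take the last minimizer
\begin{equation}\label{eq-lag}
\hat k=\argmin_{k=0,\ldots,m}\;(1-\theta)p_{(k)}+\theta p_{(k-w)}-\frac{\ell k}{m}.
\end{equation}
The \emph{lagged SL procedure} tosses an independent coin. It rejects up to $p_{(\hat k)}$ with probability $1-\theta$, and up to $p_{(\hat k-w)}$ otherwise.

\begin{lemma}\label{lem-lag}
The lagged SL procedure has $A(y)\le\ell/m$ for all $y$, with equality if $\theta\le1-\ell$. It is therefore always valid, and it is exact if $\theta\le1-\ell$.
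\end{lemma}

\begin{proof}
We adapt the proof of Lemma~2 in \citet{sxf}, who credit Lihua Lei with simplifying it. Let $\varphi(x)$ be the minimum in \eqref{eq-lag} when the sample is $(y,x)$. It is continuous and piecewise linear. At all but finitely many $x$,
\[
\varphi'(x)=(1-\theta)1\{x=p_{(\hat k)}\}+\theta1\{x=p_{(\hat k-w)}\},
\]
which is the probability that $x$ is the last rejection. So $A(y)=\varphi(1)-\varphi(0)$. Let
\[
M=\min_{0\le k<m}\{(1-\theta)y_{(k)}+\theta y_{(k-w)}-\ell k/m\}\le0.
\]
Inserting $x=0$ shifts every rank by one, so $\varphi(0)=M-\ell/m$. Inserting $x=1$ adds one candidate, so $\varphi(1)=\min\{M,\,1-\theta+\theta y_{(m-w)}-\ell\}$. This is at most $M$, and equals $M$ if $\theta\le1-\ell$.
\end{proof}

To describe the limit, write $Y_0(t)=W(t)-t^2$, let $\xi\sim\textnormal{Bern}(\theta)$ be independent of $W$, and define
\[
T_{\theta,u}=\argmax_t\{(1-\theta)Y_0(t)+\theta Y_0(t-u)\}-u\xi.
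\]

\begin{lemma}\label{lem-limit}
Let $f$ be regular and $a\in\R$. Run lagged SL with weight $\theta$, lag $w_m$ satisfying $w_m/n_m\to u\in[0,\infty)$, and level $\ell\{1-a\eps_m+o(\eps_m)\}$ in place of $\ell$. Then $(\tau-\tau^*)/s_m$ converges in distribution to $T_{\theta,u}-a/2$, and its fifth absolute moments are bounded.
\end{lemma}

The coin toss adds noise, so one might expect $\E T_{\theta,u}^2\ge\nu$. The next lemma shows why this can fail. Near its maximum, $Y_0$ falls on average more slowly than a three-dimensional Bessel process, whose mean at time $u$ is $\sqrt{8u/\pi}$.

\begin{lemma}\label{lem-airy}
As $u\downarrow0$,
\[
D(u)\coloneqq\E[Y_0(Z)-Y_0(Z+u)]=\sqrt{8u/\pi}\,\{1-2\nu u+O(u^{3/2})\}.
\]
\end{lemma}

\begin{theorem}\label{thm-lag}
For every sufficiently small $\theta>0$ there is a $u>0$ with $\nu'\coloneqq\E T_{\theta,u}^2<\nu$. Consequently there is an exact thresholding procedure, depending only on $\ell$, such that at every regular $f$,
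\[
\frac{\Regret_m}{r_m}\to\nu'\qquad\text{and}\qquad\frac{\Var(\lfdr(\tau))}{(2\alpha\eps_m)^2}\to\nu'.
\]
\end{theorem}

\begin{proof}
We recover moments of a maximizer by differentiating an expected maximum, as in \citet{pimentel}. For $x>0$, let $Y^x(t)=W(t)-xt^2$ and
\[
\mu_\theta(x)=\E\max_t\{(1-\theta)Y^x(t)+\theta Y^x(t-1)\}.
\]
The maximum is convex in each of $x$ and $\theta$, and is almost surely attained at a unique point \citep[Lemma~2.6]{kp}. We may therefore differentiate under the expectation. The process $Y^x$ has the law of $x^{-1/3}Y_0(x^{2/3}\,\cdot)$, and $Y_0$ is symmetric in law. With $u=x^{2/3}$, it follows that
\[
(\mu_0-\mu_\theta)'(x)=x^{-4/3}\{\E T_{\theta,u}^2-\nu\},\qquad
\lim_{\theta\downarrow0}\frac{\mu_0(x)-\mu_\theta(x)}{\theta}=\frac{D(u)}{\sqrt u}.
\]
By Lemma~\ref{lem-airy}, there are $u_1<u_2$ with $D(u_1)/\sqrt{u_1}>D(u_2)/\sqrt{u_2}$. For all small $\theta$, the function $\mu_0-\mu_\theta$ is then larger at $u_1^{3/2}$ than at $u_2^{3/2}$. Its derivative is negative somewhere in between, which proves the first claim.

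Fix such a pair with $\theta\le1-\ell$. For $m<8$ use SL. Otherwise, set aside the pilot sample of Lemma~\ref{lem-pilot}, and compute $\tilde n_m$ from \eqref{eq-scales} with $\tilde\beta$ in place of $\beta$. Run lagged SL on the remaining $p$-values with $w=\lceil u\tilde n_m\rceil$, and apply its threshold to all $m$ of them. Conditionally on the pilot sample, Lemma~\ref{lem-lag} gives exactness. Outside an event of probability $O(1/m)=o(r_m)$, the ratio $w/n_m$ tends uniformly to $u$. The limits follow from Lemmas~\ref{lem-regret} and \ref{lem-limit}, together with \eqref{eq-local} and \eqref{eq-global}.
\end{proof}

We can now finish Theorem~\ref{thm-main}(c). By reflection, $T_{1-\theta,u}$ has the law of $-T_{\theta,u}$. Fix a regular $f$, and prune the lagged procedures with weights $\theta$ and $1-\theta$ at the constant $\tau^*$. Both are valid, and their limiting normalized regrets sum to $\nu'$. Part (a) gives $\kappa\le\nu'/2<\nu/2$.

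\section{Discussion}\label{sec-discussion}

The cube-root behavior of SL is a consequence of its guarantee: no valid procedure has regret $o(m^{-2/3})$ at even one regular density. Its constant is not forced. In smooth models, more than half and less than three quarters of its regret can be removed, and pruning removes half with no new assumption for validity.

Several quantitative questions remain. We have characterized $\kappa$ but have no closed form for it, and the procedure in Theorem~\ref{thm-main}(b) is an existence result. For exact procedures we do not know the optimal constant, and Theorem~\ref{thm-lag} does not quantify the gain from lagging, which may be small. Finally, our upper bounds take $\pi_0$ as known. Pruning preserves the guarantee of any adaptive version of SL, but the error in estimating $\pi_0$ may then add to the regret.

\appendix
\section{Proofs}

\subsection{Regret and pilot estimates}

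\begin{proof}[Proof of Lemma~\ref{lem-regret}]
Define
\[
\Gamma(t)=\frac1m\sum_i|1-\lfdr(p_i)/\alpha|\;1\{t\wedge\tau^*<p_i\le t\vee\tau^*\},
\]
so that $\E\Gamma(t)=\rho(t)$. By \eqref{eq-regret}, the regret is at least $\E\Gamma(\tau\wedge\tau^*)$, and it equals $\E\Gamma(\hat t)$ for a thresholding procedure.

Consider one side of $\tau^*$, with endpoint $t_0\in\{0,1\}$, and take $m$ large. Choose $t_j$ on that side with $\rho(t_j)=(1+\eta)^{-j}\rho(t_0)$, for as long as this is at least $1/m$. The summands in $\Gamma$ lie in $[0,1/\alpha]$, so $\E\{\Gamma(t_j)-\rho(t_j)\}^4\le C\rho(t_j)^2/m^2$. Put
\[
\Delta=\sum_j\{|\Gamma(t_j)-\rho(t_j)|-\eta\rho(t_j)\}_+.
\]
Since $(|x|-a)_+\le x^4/a^3$, we have $\E\Delta\le C\sum_j\{m^2\rho(t_j)\}^{-1}\le C/m$. Both $\Gamma$ and $\rho$ are monotone on this side. Comparison with the neighboring grid points therefore gives $|\Gamma(t)-\rho(t)|\le3\eta\rho(t)+\Delta+4/m$ for all $t$ there. Treat the other side likewise and rescale $\eta$.
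\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-pilot}]
Form a histogram with $\lceil m^{1/5}\rceil$ equal bins, and interpolate its heights linearly between the midpoints. Let $\tilde\tau$ be the first point at which this polygon crosses below $1/\ell$, and let $-\tilde\beta$ be the slope of the crossing segment. Clip both to the stated ranges, and define them arbitrarily if there is no crossing.

Since $f\ge\pi_0$, Bernstein's inequality shows that, with probability $1-O(1/m)$, all heights have relative error at most $Cm^{-2/5}\log m$. This is of smaller order than the bin width. The expected heights are non-increasing, so the crossing lies within $O(m^{-1/5})$ of $\tau^*$, and its slope is $-\beta+o(1)$. If $f$ is smooth, the polygon is within $O(m^{-2/5}\log m)$ of $f$ near $\tau^*$, which gives the bound on $\tilde\tau$.
\end{proof}

\subsection{Asymptotics of the lagged support line}

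\begin{proof}[Proof of Lemma~\ref{lem-limit}]
Let $U_{(k)}=F(p_{(k)})$ and $k_0=\lfloor mF(\tau^*)\rfloor$, and put $B_k=(k-k_0)/m-(U_{(k)}-U_{(k_0)})$. Up to a term free of $k$,
\[
k/m-p_{(k)}/\ell=B_k-\rho(p_{(k)}).
\]
Write $k=k_0+n_mt$ and $V_k=\{B_k-\rho(p_{(k)})\}/r_m$. Then $\hat k$ maximizes
\begin{equation}\label{eq-obj}
(1-\theta)V_k+\theta V_{k-w_m}-\{a+o(1)\}t.
\end{equation}
Represent the uniform order statistics as normalized sums of exponentials. Donsker's theorem gives $B_k/r_m\to W(t)$ weakly on compact sets, and Doob's inequality gives
\begin{equation}\label{eq-doob}
\E\max\{B_k^4:0\le k\le m,\ |k-k_0|\le n_mx\}\le Cr_m^4x^2,\qquad x\ge1.
\end{equation}
Negative indices cause no difficulty, because $B_k\le B_0$ for $k<0$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, $\max_{0\le k\le m}|U_{(k)}-k/m|\le m^{-2/5}$ outside an event of probability at most $2\exp(-2m^{1/5})$. When this bound holds, $\rho(p_{(k)})/r_m\to t^2$ and $(p_{(k)}-\tau^*)/s_m\to t$ locally uniformly. Moreover, by \eqref{eq-global}, $\rho(p_{(k)})/r_m$ lies between $ct^2-C$ and $Ct^2+C$.

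Suppose also that $|\hat k-k_0|/n_m\in[x,2x]$ with $x$ large. Comparing \eqref{eq-obj} at $\hat k$ and $k_0$ shows that $|B_k|\ge cr_mx^2$ for some $k\ge0$ within $3n_mx$ of $k_0$. By \eqref{eq-doob}, this has probability at most $Cx^{-6}$. Summing over dyadic $x$ gives tightness and the moment bound.

The process \eqref{eq-obj} converges to $(1-\theta)Y_0(t)+\theta Y_0(t-u)-at$. This Gaussian process is continuous and has nondegenerate increments, so its maximizer is unique \citep[Lemma~2.6]{kp}, and the argmax theorem applies. Completing the square and using stationarity of Brownian increments gives the shift $-a/2$.
\end{proof}

\subsection{Attaining the optimal constant}

Write $\E_g$ for expectation when $dY=g\,dt+dW$. We first replace a feasible variable by a rule that uses only a bounded window and has a positive safety margin.

\begin{lemma}\label{lem-window}
Fix $\eta,B>0$, and let $\cG_B$ be the class of non-increasing $g$ with $|g(t)-g_0(t)|\le e(t)\coloneqq B(1+\sqrt{|t|})$ for all $t$. For every sufficiently large integer $K$, there is a randomized rule $T'$ with
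\[
\E_{g_0}T'^2\le\kappa+\eta,\qquad\inf_{g\in\cG_B}\E_g\,g(T')>0.
\]
It takes finitely many values in $[-K,0]$, with probabilities that are continuous functions of finitely many increments of $Y$ on $[-K,K]$.
\end{lemma}

\begin{proof}
Take a feasible $T$ with $\E T^2<\kappa+\eta/3$. Its conditional law given $W$ defines a randomized rule based on $Y$, with $\E_g\,g(T)\ge0$ for $g\in\cG$. For small $\delta>0$, let
\[
\psi(t)=\min\Big\{1,\ \delta\exp\int_0^{|t|}\frac{2\,dx}{e(x)}\Big\}.
\]
Then $\psi=1$ outside a compact interval $J$, and $|\psi'|e\le2\psi$. For $g\in\cG_B$, the blend $g^\psi=\psi g_0+(1-\psi)g$ satisfies
\[
dg^\psi=(1-\psi)\,dg-\{2\psi+\psi'(g-g_0)\}\,dt\le0,
\]
so $g^\psi\in\cG$. With an independent Brownian motion $W'$, the process
\[
dY^\psi=\psi g_0\,dt+(1-\psi)\,dY+\sqrt{1-(1-\psi)^2}\,dW'
\]
is Brownian motion with drift $g^\psi$. Apply the rule to $Y^\psi$, obtaining $T_1$. Then $T_1$ uses $Y$ only on $J$, has the law of $T$ under $g_0$, and satisfies $\E_g\,g^\psi(T_1)\ge0$.

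Let $\zeta=\sup_t\psi(t)e(t)/(1+|t|)$, which tends to zero with $\delta$. For $t\le0$ we have $g^\psi(t)\ge2|t|-e(t)\ge1+|t|-C_B$, where $C_B$ depends only on $B$. Hence
\[
g(t)\ge g^\psi(t)-\zeta(1+|t|)\ge(1-\zeta)g^\psi(t)-\zeta C_B,
\]
and $\E_g\,g(T_1)\ge-\zeta C_B$ once $\zeta\le1$. Choose $a>0$ with $2a-e(a)\ge1$, then $q\in(0,1)$ with $qa^2<\eta/3$, and then $\delta$ with $\zeta\le1$ and $\zeta C_B\le q/2$. Let $T_2$ equal $-a$ with probability $q$, and $T_1$ otherwise. It has $\E_g\,g(T_2)\ge q/2$ on $\cG_B$, and $\E_{g_0}T_2^2<\kappa+2\eta/3$.

The likelihood ratios on $J$ have second moments at most $\exp\int_Je^2$, uniformly over $\cG_B$. By Cauchy--Schwarz, truncating $T_2$ at $-K$ therefore changes $\E_g\,g(T_2)$ by a uniformly small amount when $K$ is large. Rounding down to a fine grid does not decrease $g(T_2)$, and changes the second moment arbitrarily little. Finally, approximate the resulting probability vector in $L^2(\P_{g_0})$ by a continuous function of finitely many increments on $J$. By Cauchy--Schwarz again, the effect is uniformly small.
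\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
Set aside the pilot sample and condition on it. To simplify notation, write $m$ for the number of remaining $p$-values; this changes the scales only by a factor $1+o(1)$. Compute $s,n,\eps$ from \eqref{eq-scales} using $\tilde\beta$. Because of the clipping, $s$ and $\eps$ tend to zero uniformly, and any fixed window of the local coordinate $t$ eventually has $\tilde\tau+st\in(0,1)$.

\emph{The procedure.} We will choose a large integer $b$ and then a large $B$. Given these, take $T'$ and $K\ge b$ from Lemma~\ref{lem-window}, with $\eta/2$ in place of $\eta$. Evaluate $T'$ on
\[
Y_m(t)=\eps\,[m\{F_m(\tilde\tau+st)-F_m(\tilde\tau)\}-nt].
\]
Let $\tau^-$ be the SL threshold at level $\ell(1-\eps)$. Let $\mathcal A$ be the event that $\tau^-\ge\tilde\tau-bs$ and
\[
\Big|Y_m(j+1)-Y_m(j)-\int_j^{j+1}g_0\Big|\le b(1+\sqrt{|j|})\quad\text{for all integers }|j|\le K+1.
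\]
Put $\hat t=\tilde\tau+sT'$ on $\mathcal A$, and $\hat t=(\tilde\tau+sT')\wedge\tau^-$ otherwise. Reject all $p$-values up to $\hat t$, including those in the pilot sample.

\emph{Regret.} Let $f$ be smooth. The exceptional event in Lemma~\ref{lem-pilot} contributes $O(1/m)$. Along any sequence of pilot values outside it, $Y_m\to Y_0$. Also $(\tau^--\tau^*)/s_m\to Z-1/2$, with convergent fourth moments, by Lemma~\ref{lem-limit} with $\theta=0$. Thus
\[
\limsup\P(\mathcal A^c)\le q_b\coloneqq\P\{Z-1/2\le-b\}+\sum_{j\in\mathbb Z}2\Phi\big(-b(1+\sqrt{|j|})\big).
\]
By Lemma~\ref{lem-regret} and Cauchy--Schwarz,
\[
\limsup\Regret_m/r_m\le\kappa+\eta/2+\{q_b\,\E(Z-1/2)^4\}^{1/2}.
\]
Choose $b$ so that the last term is at most $\eta/2$. This choice does not depend on $f$, $B$ or $K$.

\emph{Validity.} For an arbitrary $f\in\cF$, put
\[
g_m(t)=\frac{\ell f(\tilde\tau+st)-1}{\eps},\qquad G_m(t)=\frac{1-\lfdr(\tilde\tau+st)/\alpha}{\eps}=\frac{g_m(t)}{1+\eps g_m(t)}.
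\]
The mean of $Y_m(t)$ is $\int_0^tg_m$. We claim that, for all $m$ beyond some $m_0$, the margin
\[
M\coloneqq\eps^{-1}\{1-\E\,\lfdr(\hat t)/\alpha\}
\]
is nonnegative for all $f\in\cF$ and all pilot values. Using SL for smaller $m$ then gives a valid procedure. If the claim fails, there is a sequence of counterexamples with $m\to\infty$, all falling under one of two cases.

In the first case, $|g_m-g_0|\le e$ on $[-K,K]$. By Helly's theorem, along a subsequence $g_m$ and $G_m$ converge pointwise there to a non-increasing $g$. Extend it to a member of $\cG_B$ by $g(-K)\vee g_0$ on the left and $g(K)\wedge g_0$ on the right. Since $\hat t\le\tilde\tau+sT'$, the multinomial central limit theorem gives
\[
M\ge\E\,G_m(T')\to\E_g\,g(T')>0,
\]
a contradiction.

In the second case, $|g_m-g_0|>e$ somewhere on $[-K,K]$. The exact SL identity says that the threshold $\tau^-$ has margin $1$. Off $\mathcal A$ we have $\hat t\le\tau^-$, while on $\mathcal A$ we have $\hat t\le\tilde\tau$ and $\tau^-\ge\tilde\tau-bs$. Therefore
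\begin{equation}\label{eq-margin}
M\ge1-\{G_m(-b)-G_m(0)\}\P(\mathcal A).
\end{equation}
Let $d_j=\int_j^{j+1}(g_m-g_0)$ and $\Delta=\max_{|j|\le K+1}|d_j|/(1+\sqrt{|j|})$. Comparing $g_m(t)$ with its averages over the adjacent unit intervals gives
\[
|g_m(t)-g_0(t)|\le(3\Delta+4)(1+\sqrt{|t|}),\qquad|t|\le K.
\]
So $3\Delta+4>B$, and we may take $B$ large enough that $\Delta\ge2b$. Since $|G_m|\le\min\{|g_m|,1/\eps\}/\alpha$, we also get
\[
G_m(-b)-G_m(0)\le C_b\min\{\Delta,1/\eps\},
\]
where $C_b$ depends only on $b$ and $\alpha$. At the index attaining $\Delta$, the increment of $Y_m$ has variance at most $1+\eps\int_j^{j+1}g_m\le2+\eps|d_j|$ for large $m$. On $\mathcal A$ it differs from its mean by at least $|d_j|/2$. Chebyshev's inequality gives $\P(\mathcal A)\le8/\Delta^2+4\eps/\Delta$. By \eqref{eq-margin}, $M\ge1-12C_b/\Delta$, which is positive if $B>36C_b+4$. This is again a contradiction.
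\end{proof}

\subsection{Relaxed control}

\begin{proof}[Proof of Theorem~\ref{thm-relax}]
Write $\delta=\delta_m$ and $s=s_m$, noting that $\delta^2\ll s\ll\delta$.

\emph{Lower bound.} Fix $\eta>0$ with $(1+\eta)^3\gamma<1/3$. Replace $f$ on $[\tau^*-s,1]$ by its minimum with $\{1-(1+\eta)\delta\}/\ell$. Then multiply the non-null component by $1+O(\delta^2)$ to obtain a density $f_m\in\cF$. Integrating over the removed triangle gives
\[
m\int\frac{(f_m-f)^2}{f}\sim\frac{m(1+\eta)^3\delta^3}{3\ell^2\beta}=(1+\eta)^3\gamma\log m.
\]
The likelihood ratio thus has second moment at most $m^{(1+\eta)^3\gamma+o(1)}$.

For large $m$, $\lfdr_m(t)/\alpha$ is at least $1+\delta+\eta\delta/2$ when $t\ge\tau^*-s$, and at least $1-C(\tau^*-t)$ otherwise. For all $t$, therefore,
\[
1+\delta-\lfdr_m(t)/\alpha\le-\eta\delta/2+C(\delta/s)(\tau^*-t)_+.
\]
Control at $f_m$ implies $\E_{f_m}(\tau^*-\tau)_+\ge cs$. By Cauchy--Schwarz, as in \citet{bl},
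\[
\E_f(\tau^*-\tau)_+^2\ge m^{-2/3-(1+\eta)^3\gamma-o(1)}.
\]
Apply Lemma~\ref{lem-regret} and let $\eta\downarrow0$.

\emph{Upper bound.} The procedure may be tuned to $f$. Put $a=\delta/(\ell\beta)$ and $b=m^{-1/3+\gamma/2}\log^2m$, and define
\[
N=\sum_i\Big(1-\frac{p_i-\tau^*}{a}\Big)1\{\tau^*<p_i\le\tau^*+a\},\qquad\mu=\frac{ma}{2\ell(1+\delta)},\qquad v^2=\frac{ma}{3\ell}.
\]
Let $\sigma=v\delta=\sqrt{\gamma\log m}$. Reject nothing if $N\le\mu-v\log m$, or if $(\tau^*-2b,\tau^*-b]$ contains fewer than $mb(1/\ell+\beta b)$ of the $p$-values. Otherwise, use the threshold $\tau^*-2b$ if $N\le\mu-\sigma v$, and $\tau^*$ if not.

Under $f$, we have $\E N=\mu+\{1+o(1)\}\sigma v$ and $\Var N\sim v^2$. The count in the left interval has mean $mb[1/\ell+\{3/2+o(1)\}\beta b]$, and $mb^3$ grows polynomially. By Bernstein's inequality, we reject nothing with probability $O(1/m)$, and $\P\{N\le\mu-\sigma v\}\le m^{-2\gamma+o(1)}$. By Lemma~\ref{lem-regret}, the regret is at most
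\[
Cb^2m^{-2\gamma+o(1)}+C/m=m^{-2/3-\gamma+o(1)}.
\]

Now let the true density be any $\bar f\in\cF$, and put $x=1/\{\ell\bar f(\tau^*)\}$. If $x\le1+\delta$, control is automatic. Otherwise, $N$ is stochastically smaller than it would be if the density on its window were the constant $1/(\ell x')$, for any $x'\in[1,x]$.

If $x\ge1+\delta\log m$, take $x'=1+\delta\log m$. The comparison mean is $\mu-\{3/2+o(1)\}\sigma v\log m$, so by Chebyshev's inequality we reject nothing with probability tending uniformly to one. The same holds if $\bar f(\tau^*-2b)\le1/\ell+\beta b/2$, because of the left count. In both cases the max-lfdr tends uniformly to zero.

In the remaining case, the lfdr at $\tau^*-2b$ is at most $\alpha(1-cb)$. Taking $x'=1+\delta$, the Berry--Esseen theorem gives
\[
\P\{N\le\mu-\sigma v\}\ge\Phi(-\sigma\{1+O(\delta)\})-C/v\ge cm^{-\gamma/2}/\sqrt{\log m}.
\]
Hence $\maxlfdr/\alpha\le1+\delta\log m-cm^{-1/3}\log^{3/2}m$, which is below $1$ for large $m$. Use SL for the finitely many other $m$.
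\end{proof}

\subsection{Brownian motion near its maximum}

We use the following results of \citet[Theorems~2.1 and 3.1, Corollary~3.1]{g89}; see also \citet{glt}. Let $S(x,v)$ solve $\partial_x^2S=(4x+2iv)S$, with $S=0$ and $\partial_xS=1$ at $x=0$. Put $\hat\phi(v)=2^{1/3}/\Ai(i2^{-1/3}v)$ and
\[
\phi(t)=\frac1{2\pi}\int e^{-itv}\hat\phi(v)\,dv,\qquad\phi(t,x)=\frac1{2\pi}\int e^{-itv}\hat\phi(v)S(x,v)\,dv.
\]
With $\mathbf b$ a three-dimensional Bessel bridge from $0$ to $x$ on $[0,u]$, put
\[
h_x(u)=\frac{xe^{-x^2/(2u)}}{\sqrt{2\pi u^3}}\;\E\exp\Big(-2\int_0^u\mathbf b\Big).
\]
Then the maximum of $u\mapsto Y_0(t+u)-Y_0(t)$ over $u\ge0$ has cdf $e^{2t^3/3-2tx}\phi(t,x)$. Its location $u$ and height $x$ have joint density $e^{2t^3/3-2tx}h_x(u)\phi(t+u)$. From \citet[equations (1.5), (3.3) and (3.8)]{janson}, we also have
\begin{equation}\label{eq-janson}
|\hat\phi(v)|\le Ce^{-c|v|^{3/2}},\qquad\frac1{4\pi}\int\hat\phi(v)^2\,dv=1,\qquad\frac1{4\pi}\int iv\,\hat\phi(v)^2\,dv=-6\nu.
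\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-airy}]
Fix $t$. The increments of $Y_0$ to the left and right of $t$ are independent, and those to the left have the law of those to the right of $-t$. The pair $(t-Z,\,Y_0(Z)-Y_0(t))$ therefore has density $h_x(u)\phi(u-t)\phi(t,x)$ at $u,x>0$; the exponential factors cancel. Integrating over $t$ shows that, for almost every $u>0$, the variable $Y_0(Z)-Y_0(Z+u)$ has density
\[
q_u(x)=h_x(u)\int\phi(u-t)\phi(t,x)\,dt=\frac{h_x(u)}{2\pi}\int\hat\phi(v)^2S(x,v)e^{-iuv}\,dv.
\]
Picard iteration of the equation for $S$ gives
\[
|S(x,v)-x-ivx^3/3-x^4/3|\le x^5(4x+2|v|)^2e^{x\sqrt{4x+2|v|}}.
\]
Consequently, for $u\le1$,
\[
\Big|\frac{S(x,v)}{x}e^{-iuv}-1-iv\Big(\frac{x^2}3-u\Big)\Big|\le C(x^3+u^{3/2})(1+v^2)e^{3x^{3/2}+x\sqrt{2|v|}}.
\]
The bridge expectation in $h_x(u)$ is $1-O(ux+u^{3/2})$. Integrate using \eqref{eq-janson}, and apply Young's inequality to $x\sqrt{2|v|}$ and to $ux$. Uniformly in $x>0$ and $u\le1$, this gives
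\[
q_u(x)=\frac{2x^2e^{-x^2/(2u)}}{\sqrt{2\pi u^3}}\Big\{1+2\nu(3u-x^2)+O\big((x^3+u^{3/2})e^{Cx^{3/2}}\big)\Big\}.
\]
The leading factor is the density of $\sqrt u\,\chi_3$, whose first and third moments are $\sqrt{8u/\pi}$ and $4u\sqrt{8u/\pi}$. Integrating against $x$ proves the expansion for almost every $u$, and continuity of $D$ extends it to all $u$.
\end{proof}

\end{document}
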